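# Continuation and Polynomial-Time Algorithms for Globally Monotone Polynomial Variational Inequalities with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality VIP$(X,F)$, where $X$ is a possibly unbounded box or polyhedron and $F$ is a polynomial map of degree at most $d$ that is monotone on all of $\mathbb R^n$. No strong monotonicity, strict feasibility or strict complementarity is assumed. We prove that $F$ is affine along a subspace and uniformly monotone, on bounded sets, across it. Four results follow. (a) Solvability is equivalent to the consistency of a system of linear inequalities. (b) Solvable problems satisfy a local error bound with exponent $1/d$, whatever the dimension. (c) Their Tikhonov path reaches the least-norm solution at the rate $\varepsilon^{1/d}$, which yields convergence rates for a regularized smoothing continuation algorithm on boxes. (d) For integer data, one can decide solvability and compute a point within distance $2^{-\kappa}$ of the least-norm solution in time polynomial in the dimensions, the degree, the bit size of the coefficients and $\kappa$. If $F$ is monotone only on the box, (a) and (b) fail, and the approximation problem in (d) is PosSLP-hard.

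**Mathematics Subject Classifications.** 90C33, 90C60, 65K15.

**Key words:** Box constraints, continuation algorithms, error bounds, monotone polynomial maps, polynomial time, variational inequalities.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $X=[l,u]$, where $-\infty\le l_i<u_i\le+\infty$. We consider the problem

$$\mathrm{VIP}(X,F)\qquad x^*\in X,\quad F(x^*)^T(x-x^*)\ge0\quad\forall x\in X. \tag{1.1}$$

It includes systems of equations, nonlinear complementarity problems, and the optimality conditions of convex programs and convex–concave saddle point problems on boxes. A box with $m$ finite bounds can be written as

$$X=\{x: Ax\ge b\},\qquad A\in\mathbb R^{m\times n}, \tag{1.2}$$

with rows $\pm e_i^T$. All our results that do not involve smoothing hold for every nonempty polyhedron (1.2).

Jian, Mo and Li [12] solve (1.1) by smoothing continuation when $F$ is strongly monotone on $\mathbb R^n$. Strong monotonicity lets them convert the smoothing parameter into a bound on the *distance* between points of the path. They conjecture that merely monotone maps can be handled by passing to $F(x)+\varepsilon x$.

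Bare convergence of such regularization schemes is well understood [8, 19]. The quantitative information, however, is lost. Convergence does not say how small $\varepsilon$ must be, how large a solution can be, or how to recognize a problem without solutions.

For affine monotone maps these questions have complete answers: feasibility implies solvability, the solution set is a polyhedron, and a Lipschitz error bound holds [5, 17, 20]. Much less is known for polynomial maps. Megiddo [18] gave a feasible but unsolvable complementarity problem whose map is quadratic and monotone on the orthant. The explicit error bound exponents for general polynomial problems decay exponentially with $n$ [16]. The polynomial-time ellipsoid algorithms for monotone and related problems [2, 6] require a bounded domain, and they guarantee a small gap rather than a small distance to a solution.

The closest work concerns gradient maps. Existence theorems and error bounds for convex polynomials are given in [3, 15, 24]. Slot, Steurer and Wiedmer [22] recently proved a singly exponential bound on the minimizers of a convex polynomial over a polyhedron. From it they obtained the first polynomial-time algorithm for approximating the optimal *value*. A general monotone polynomial map has no objective function, even after a linear term is removed. For instance, $(x_1^2+x_2^2)(x_1-x_2,\ x_1+x_2)^T$ is monotone and has nonconstant curl.

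In this paper we show that the affine theory extends to all polynomial maps that are monotone on the whole space. The main results are:

- a linear criterion for solvability, and a singly exponential solution bound for integer data (Theorem 4);
- a local error bound with exponent $1/d$ for solvable problems (Theorem 5);
- a quantitative form of the conjecture of [12] for the explicit continuation algorithm on this class (Theorems 6 and 7);
- for integer data, a polynomial-time algorithm that decides solvability and approximates the least-norm solution in distance (Theorem 9).

The last result extends [22] from minimization to variational inequalities. For convex polynomial programs it also approximates a minimizer, and not only the optimal value.

The main idea is to apply a parallelogram identity to $(F(x)-F(y))^T(x-y)$. It transfers positivity of the Jacobian at a few lattice points to every other point. The use of lattice points to obtain effective constants follows [22]. Comparison estimates of a similar kind for convex functions of finite type go back to [4].

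Section 2 presents the continuation algorithm. Section 3 proves uniform monotonicity, and Section 4 treats existence. Section 5 contains the error bound and the convergence analysis. Section 6 gives the polynomial-time algorithm, Section 7 gives examples, and Section 8 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_X$ for the projection onto $X$. The solution set of (1.1) is $X^*$. When it is nonempty, its point of least norm is $x^\dagger$.

## 2. The Regularized Continuation Algorithm

We begin with the known facts that we need.

**DEFINITION.** A map $G$ is *monotone* on a set $Y$ if $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in Y$. It is *strongly monotone* if the right side can be replaced by $\alpha\|x-y\|^2$ for some $\alpha>0$.

**THEOREM 1** (see [8]). *If $Y$ is nonempty, closed and convex, and $G$ is continuous and strongly monotone on $Y$, then* VIP$(Y,G)$ *has exactly one solution.*

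Let $\phi(a,c,\mu)=a+c-\sqrt{(a-c)^2+4\mu}$ be the Chen–Harker–Kanzow function. For $\mu>0$ it vanishes exactly when $a,c>0$ and $ac=\mu$. For a box, the smoothed system of [12] is, up to signs,

$$
\begin{aligned}
&\phi(x_i-l_i,G_i(x),\mu)=0 &&\text{if only } l_i \text{ is finite},\\
&\phi(u_i-x_i,-G_i(x),\mu)=0 &&\text{if only } u_i \text{ is finite},\\
&\phi(x_i-l_i,G_i(x)+y_i,\mu)=\phi(u_i-x_i,y_i,\mu)=0 &&\text{if both are finite},\\
&G_i(x)=0 &&\text{if neither is finite}.
\end{aligned}\tag{2.1}
$$

**THEOREM 2** ([12, Theorems 4 and 8]). *Let $G$ be continuously differentiable and strongly monotone on $\mathbb R^n$, and let $\mu>0$. Then (2.1) has exactly one solution. Its $x$-part satisfies, for some $\lambda\in\mathbb R^m$,*

$$G(x)=A^T\lambda,\qquad s=Ax-b>0,\qquad \lambda_is_i=\mu\quad(i=1,\dots,m). \tag{2.2}$$

The next lemma collects standard properties of polyhedra [11, 21]. We include the argument because the size of the constant matters.

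**LEMMA 1.** *For a matrix $B$, let $U(\beta)=\{z:Bz\le\beta\}$ and $D=\{\beta:U(\beta)\ne\emptyset\}$. There is $\theta\ge1$ with the following properties.*

1. *For $\beta\in D$ and all $z$, $\operatorname{dist}(z,U(\beta))\le\theta\|(Bz-\beta)_+\|$.*
2. *Every $z\in U(\beta)$ equals $z'+h$, where $z'\in U(\beta)$, $\|z'\|\le\theta\|\beta\|$ and $h\in U(0)$. The cone $U(0)$ has finitely many generators of norm at most $\theta$, which are integral if $B$ is.*
3. *Let $\xi(\beta)$ be the least-norm point of the projection of $U(\beta)$ onto a fixed group of coordinates. Then $\xi$ is $\theta$-Lipschitz on $D$.*
4. *The set $D$ is closed and convex. If $B$ and $\beta_0\notin D$ are integral, then $\operatorname{dist}(\beta_0,D)\ge1/\theta$.*

*For integral $B$, $\log\theta$ is bounded by a polynomial in the encoding length of $B$.*

*Proof.* Let $I$ range over the linearly independent sets of rows, and put $B_I^+=B_I^T(B_IB_I^T)^{-1}$. For integral $B$, Cramer's rule bounds these matrices, and suitable integral generators of the cones below, in the required way.

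(1) If $\bar z$ is the projection of $z$ onto $U(\beta)$, then $z-\bar z=B_I^Ty$ for some $y\ge0$ and some active set $I$. Hence
$$\|z-\bar z\|^2=y^T(B_Iz-\beta_I)\le\|B_I^+\|\,\|z-\bar z\|\,\|(Bz-\beta)_+\|.$$

(2) Each minimal face of $U(\beta)$ contains a point $B_I^+\beta_I$. The polyhedron is the sum of the convex hull of these points and $U(0)$.

(4) By Farkas' lemma, $D$ is given by the inequalities $y^T\beta\ge0$, where $y$ runs over generators of $\{y\ge0:B^Ty=0\}$. In the integral case some generator satisfies $y^T\beta_0\le-1$.

(3) Write $B=(B_1,B_2)$, where $B_1$ acts on the chosen coordinates $x$. The projection is $\{x:YB_1x\le Y\beta\}$, where the rows of $Y$ generate $\{y\ge0:B_2^Ty=0\}$. So $\xi(\beta)$ is the value of one of the finitely many linear maps $(YB_1)_I^+Y_I\beta$, with $I$ an independent set of rows of $YB_1$. By (1), the projections vary continuously in the Hausdorff distance, so $\xi$ is continuous. On every segment in $D$ it is therefore piecewise given by these linear maps, and the largest of their norms is a Lipschitz constant. $\square$

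The following assumption holds in Sections 2–6.

**ASSUMPTION A.** The polyhedron $X$ is nonempty. The components of $F$ are polynomials of degree at most $d$, where $d\ge1$, and $F$ is monotone on $\mathbb R^n$.

The second assumption is used only to bound constants and running time.

**ASSUMPTION B.** The coefficients of $F$ and the entries of $A$ and $b$ are integers whose absolute values sum to at most $2^L$. Here $L$ is an integer with $L\ge\max\{2,n,m,d\}$.

A constant $C\ge1$ is called *admissible* if it depends only on $F,A,b,d$ and, under Assumption B, is at most $2^{L^c}$ for an absolute constant $c$. Sums and products of a fixed number of admissible constants are admissible, as are powers with exponent polynomial in $n,m,d$. On a ball of admissible radius, $F$ and its Jacobian have admissible bounds. The letter $C$ denotes admissible constants that may change from line to line.

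We shall work with the KKT form of (1.1). Put $\nu=n+m$, $z=(x,\lambda)\in\mathbb R^\nu$ and

$$H(z)=\begin{pmatrix}F(x)-A^T\lambda\\ Ax-b\end{pmatrix},\qquad K=\mathbb R^n\times\mathbb R^m_+,\qquad K^*=\{0\}\times\mathbb R^m_+ .$$

The map $H$ is monotone on $\mathbb R^\nu$ and has degree at most $d$. For $v\in\mathbb R^\nu$ define

$$Z(v)=\{z\in K:\ H(z)-v\in K^*,\ z^T(H(z)-v)=0\},\qquad Z=Z(0). \tag{2.3}$$

By linear programming duality, $X^*$ is the projection of $Z$ onto the $x$-coordinates. Finally, let

$$\rho(z,z')=(H(z)-H(z'))^T(z-z')\ge0 .$$

It follows from (2.3) that

$$\rho(z,z')\le(v-v')^T(z-z')\qquad\text{for } z\in Z(v),\ z'\in Z(v'). \tag{2.4}$$

For a box, the perturbation suggested in [12] gives the following method. It is well defined by Theorem 2.

**Regularized continuation algorithm (RCA)**

*Step 0.* Choose any positive sequences $\mu_k\to0$ and $\varepsilon_k\to0$. Set $k=1$.

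*Step 1.* Solve (2.1) with $\mu=\mu_k$ and $G(x)=F(x)+\varepsilon_kx$. Call the solution $(x^k,y^k)$.

*Step 2.* Replace $k$ by $k+1$ and return to Step 1.

## 3. Uniform Monotonicity of Polynomial Maps

Let $J(z)$ be the Jacobian of $H$, and let $S(z)=\frac12(J(z)+J(z)^T)$. Monotonicity makes $S(z)$ positive semidefinite. Put

$$N=\bigcap_z\ker S(z),\qquad M=J(0),\qquad q=H(0),\qquad R(z)=H(z)-Mz-q,$$

and let $P$ be the orthogonal projector onto $N^\perp$. Taking $m=0$ gives the results of this section for $F$ itself.

**LEMMA 2.** *Let $\gamma=4d^26^{d-1}$. For all $z,h$ and all $t\ge1$,*

$$h^TS(z)h\le\gamma\rho(z,z+h),\qquad \rho(z-th,z+th)\le4\gamma t^{d+1}\rho(z,z+h). \tag{3.1}$$

*Proof.* The polynomial $f(s)=h^TS(z+sh)h$ is nonnegative and has degree at most $d-1$. Moreover $\int_0^1f=\rho(z,z+h)$.

Let $f_0$ be the maximum of $f$ on $[0,1]$. Markov's inequality gives $|f'|\le2d^2f_0$ there. Integrating over a subinterval of length $1/(2d^2)$ that has a maximum point as an endpoint, we obtain $f_0\le4d^2\int_0^1f$.

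Chebyshev's growth inequality gives $f(s)\le(2|2s-1|)^{d-1}f_0$ outside $[0,1]$. Thus
$$f(s)\le\gamma t^{d-1}\rho(z,z+h)\qquad(|s|\le t).$$
Taking $s=0$ and $t=1$ proves the first inequality. The second follows from $\rho(z-th,z+th)=2t\int_{-t}^tf$. $\square$

The next lemma is the key step. It bounds the Jacobian at an arbitrary point $g$ by the behaviour of $H$ on a segment located elsewhere.

**LEMMA 3.** *For all $z,h,g\in\mathbb R^\nu$ and all $t\ge1$,*

$$2t^2\,h^TS(g)h\le4\gamma^2t^{d+1}\rho(z,z+h)+\gamma\rho(g,2z-g). \tag{3.2}$$

*Proof.* For any vectors $a,c$ we have the parallelogram identity

$$\sum_{i,j\in\{-1,1\}}\rho(z+ia,z+jc)=\rho(z-a,z+a)+\rho(z-c,z+c). \tag{3.3}$$

Indeed, both sides expand to $2a^T(H(z+a)-H(z-a))+2c^T(H(z+c)-H(z-c))$.

Take $a=th$ and $c=g-z$. All four terms on the left are nonnegative, and we keep the two with $j=1$. By the first inequality in (3.1), applied at $g$, their sum is at least
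$$\gamma^{-1}\big[(a-c)^TS(g)(a-c)+(a+c)^TS(g)(a+c)\big]\ge2\gamma^{-1}t^2h^TS(g)h .$$
The second inequality in (3.1) bounds the first term on the right of (3.3). This gives (3.2). $\square$

We now choose a matrix that represents $N$. If $h\notin N$, then $S(\cdot)h$ is a nonzero polynomial map of degree less than $d$. It is therefore nonzero at some point of the grid $\{0,\dots,d\}^\nu$. Selecting points one at a time to reduce the common kernel, with repetitions if necessary, we obtain grid points $g_1,\dots,g_\nu$ such that

$$W=2\sum_{j=1}^\nu S(g_j)\quad\text{satisfies}\quad\ker W=N .$$

Under Assumption B, $W$ is integral and has an admissible norm bound. If $W\ne0$, the product of its nonzero eigenvalues is then a positive integer. Hence, in all cases,

$$h^TWh\ge\sigma\|Ph\|^2\quad\text{for all } h,\qquad\text{with } 1/\sigma\text{ admissible}. \tag{3.4}$$

**THEOREM 3.**

1. *$R(z)=R(Pz)\in N^\perp$ for all $z$. Consequently $\rho(z,z')=\rho(Pz,Pz')$.*
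2. *There is an admissible $C_1$ such that, for $r\ge1$, $\|Pz\|\le r$ and every $z'$,*

$$\rho(z,z')\ge\frac{\min\{\pi^2,\pi^{d+1}\}}{C_1r^{d^2}},\qquad\text{where }\pi=\|P(z-z')\|. \tag{3.5}$$

*Proof.* (1) Let $h\in N$. Then $\rho(z-sh,z+sh)=0$ for all $z$ and $s$. Apply (3.2) with $t=1$, $g=z+sh$ and an arbitrary direction $w$. It gives
$$0\le w^TS(z+sh)w\le2\gamma^2\rho(z,z+w).$$
A bounded polynomial in $s$ is constant, so the directional derivative $\partial_hS$ vanishes identically.

Since $S(z)h=0$, we also have $J(z)h=-J(z)^Th=-\nabla(h^TH)(z)$. Differentiating in $z$ shows that $\partial_hJ=-\nabla^2(h^TH)$. This matrix is symmetric, so $\partial_hJ=\partial_hS=0$.

The matrix $\partial_hJ$ is the Jacobian of $z\mapsto J(z)h$. Hence $J(z)h=Mh$, and then $J(z)^Th=M^Th$. Thus $R$ is constant along $h$, and $h^TR$ is constant with value $h^TR(0)=0$. This proves the assertion about $R$. The assertion about $\rho$ follows because $S(0)=PS(0)P$.

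(2) Assume $\pi>0$. Sum (3.2) over $g=g_1,\dots,g_\nu$, with $h=z'-z$. By part (1), $\rho(g_j,2z-g_j)=\rho(g_j,2Pz-g_j)$. Together with (3.4), this gives
$$\sigma t^2\pi^2\le4\nu\gamma^2t^{d+1}\rho(z,z')+Cr^{d+1}\qquad(t\ge1).$$
Put $\omega=(2Cr^{d+1}/\sigma)^{1/2}\ge1$ and $t=\max\{1,\omega/\pi\}$. The last term is then at most half of the left side. Therefore
$$\rho(z,z')\ge\frac{\sigma\pi^2t^{1-d}}{8\nu\gamma^2}\ge\frac{\sigma\min\{\pi^2,\pi^{d+1}\}}{8\nu\gamma^2\omega^{d-1}},$$
which implies (3.5). $\square$

## 4. Existence and Size of the Solutions

By Theorem 3, $H$ is affine once $Pz$ is fixed. For $I\subseteq\{1,\dots,m\}$ define the mutually orthogonal faces
$$K_I=\{(x,\lambda)\in K:\lambda_i=0\ \ \forall i\notin I\},\qquad K'_I=\{(0,s)\in K^*:s_i=0\ \ \forall i\in I\}.$$
For $p\in N^\perp$ let

$$Q_I(p,v)=\{z\in K_I:\ Wz=Wp,\ \ Mz+q+R(p)-v\in K'_I\}. \tag{4.1}$$

This polyhedron is contained in $Z(v)$, and each $z\in Z(v)$ lies in $Q_I(Pz,v)$ for some $I$. The parameters $p$ and $v$ enter (4.1) only through the right-hand side.

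**THEOREM 4.** *For $\|v\|\le1$, the following are equivalent:*

1. *$Z(v)\ne\emptyset$;*
2. *some $z\in K$ satisfies $H(z)-v\in K^*$;*
3. *the following linear system in $(z,w)$ is consistent:*
$$z\in K,\qquad Mz+Ww+q-v\in K^*. \tag{4.2}$$

*There is an admissible $C_2$ with two further properties. If these conditions hold, then $Pz$ is constant on $Z(v)$, and $Z(v)$ contains a point of norm at most $C_2$. If $Z=\emptyset$, then $Z(v)=\emptyset$ whenever $\|v\|\le1/C_2$.*

*Proof.* Clearly (1) implies (2). Since $R(z)\in N^\perp$, which is the range of $W$, (2) implies (3).

Assume (3). By Lemma 1(2), system (4.2) has a solution $(z^0,w^0)$ of norm at most $C$. Put
$$c=Ww^0-R(z^0)\in N^\perp,\qquad s^0=H(z^0)-v+c\in K^* .$$
Both vectors have norm at most $C$.

Let $\varepsilon\ge0$, and suppose that $z\in K$ and $s=H(z)-v+\varepsilon(z-z^0)\in K^*$ satisfy $z^Ts=0$. Then $(s-s^0)^T(z-z^0)\le(s^0)^Tz^0$. With $\pi=\|P(z-z^0)\|$, this gives
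$$\rho(z^0,z)+\varepsilon\|z-z^0\|^2\le(s^0)^Tz^0+c^T(z-z^0)\le C(1+\pi).$$
If $\pi\ge1$, then (3.5) gives $\rho(z^0,z)\ge\pi^2/C$. Hence, uniformly in $\varepsilon$,

$$\|Pz\|\le C,\qquad\varepsilon\|z-z^0\|^2\le C. \tag{4.3}$$

By Theorem 1, such a point $z^j$ exists for $\varepsilon=1/j$. It belongs to $Z(v^j)$, where $v^j=v-(z^j-z^0)/j$, and $v^j\to v$ by (4.3). Pass to a subsequence on which $Pz^j\to p$ and $z^j\in Q_I(Pz^j,v^j)$ for one fixed $I$. The right-hand sides of these systems converge. By Lemma 1(4), $Q_I(p,v)$ is nonempty, which proves (1).

Now let $z\in Z(v)$. By (2.4) and (3.5), $Pz$ does not depend on the choice of $z$. By (4.3) with $\varepsilon=0$, $\|Pz\|\le C$. So the right-hand side of each system $Q_I(Pz,v)$ has norm at most $C$. Choosing $I$ with $z\in Q_I(Pz,v)$ and using Lemma 1(2), we obtain

$$z=z'+h,\qquad z'\in Q_I(Pz,v),\quad\|z'\|\le C_2,\qquad h\in K_I,\quad Wh=0,\quad Mh\in K_I'. \tag{4.4}$$

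In particular, $z'$ is a point of $Z(v)$ of norm at most $C_2$. The final assertion follows, after enlarging $C_2$, by applying Lemma 1(4) to (4.2). $\square$

For $X=\mathbb R^n_+$, the equivalence of (1) and (2) extends the basic existence theorem for monotone linear complementarity problems.

**COROLLARY 1.** *Let $F$ be a polynomial map that is monotone on $\mathbb R^n$. If some $x\ge0$ satisfies $F(x)\ge0$, then some $x\ge0$ satisfies $F(x)\ge0$ and $x^TF(x)=0$.*

## 5. The Error Bound and the Strong Convergence of the RCA

The coordinates of a solution are generally irrational, and we have no admissible lower bound for its positive slacks. We therefore avoid identifying the active constraints. Instead we describe $Z$ by one linear system whose *matrix* is integral under Assumption B.

Put $\psi(z)=z^T(H(z)-q)=\rho(0,z)$. By Theorem 3, $\psi(z)=\psi(Pz)$. For all $z$ and $v$,

$$z^T(H(z)-v)=\psi(z)+(q-v)^Tz. \tag{5.1}$$

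For $\bar z\in Z(v)$ define

$$E(\bar z,v)=\{z\in K:\ Wz=W\bar z,\ \ Mz+q+R(\bar z)-v\in K^*,\ \ q^Tz\le q^T\bar z\}. \tag{5.2}$$

This set contains $\bar z$. It has the form $\{z:Bz\le\beta(\bar z,v)\}$, where $B$ is built from $W$, $M$, $q$ and unit vectors, and does not depend on $(\bar z,v)$.

**LEMMA 4.** *Let $z^*\in Z$, $\|v\|\le1$ and $\bar z\in Z(v)$. Then:*

1. *$v^T(z-\bar z)\le0$ for all $z\in E(\bar z,v)$;*
2. *$Z=E(z^*,0)$, so that $Z$ and $X^*$ are polyhedra;*
3. *$\|\beta(\bar z,v)-\beta(z^*,0)\|\le C\big(\|P(\bar z-z^*)\|+\|v\|+|v^T\bar z|\big)$.*

*Proof.* If $z\in E(\bar z,v)$, then $Pz=P\bar z$ and $H(z)-v\in K^*$. Applying (5.1) to $z$ and to $\bar z$ gives
$$0\le z^T(H(z)-v)=(q-v)^T(z-\bar z)\le-v^T(z-\bar z).$$
This proves (1). For $v=0$ it also shows that $E(z^*,0)\subseteq Z$.

Conversely, if $z\in Z$, then $Pz=Pz^*$ by Theorem 4, and so $q^Tz=q^Tz^*$ by (5.1). This proves (2).

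For (3), the differences to be estimated are $W(\bar z-z^*)$, $R(\bar z)-R(z^*)-v$, and
$$q^T(\bar z-z^*)=v^T\bar z-\psi(\bar z)+\psi(z^*).$$
The functions $R$ and $\psi$ depend only on $Pz$. Both $P\bar z$ and $Pz^*$ lie in the ball of radius $C_2$, on which these functions have admissible Lipschitz constants. $\square$

**THEOREM 5.** *Suppose that $X^*\ne\emptyset$. There is an admissible $C_3$ such that*

$$\operatorname{dist}(z,Z)\le C_3\|v\|^{1/d}\qquad\text{whenever } z\in Z(v) \text{ and } \|v\|\le1/C_3. \tag{5.3}$$

*Moreover, for the natural residual $e(x)=x-\Pi_X(x-F(x))$,*

$$\operatorname{dist}(x,X^*)\le C_3\|e(x)\|^{1/d}\qquad\text{whenever } x\in\mathbb R^n \text{ and } \|e(x)\|\le1/C_3. \tag{5.4}$$

*No bound on $\|z\|$ or $\|x\|$ is required.*

*Proof.* Let $\|v\|\le1$ and $z\in Z(v)$. Write $z=z'+h$ as in (4.4).

We first treat the bounded part $z'$. Let $z^*$ be its projection onto $Z$, and put $\delta=\|z'-z^*\|$ and $\pi=\|P(z'-z^*)\|$. Since $|v^Tz'|\le C_2\|v\|$, Lemmas 4 and 1(1) give
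$$\delta\le C(\pi+\|v\|).$$
Since $\pi\le2C_2$, inequalities (3.5) and (2.4) give
$$\pi^{d+1}\le C\rho(z',z^*)\le C\|v\|\delta\le C\|v\|(\pi+\|v\|).$$
So either $\pi\le\|v\|$ or $\pi^d\le C\|v\|$. In both cases $\delta\le C\|v\|^{1/d}$.

Next consider $h$. It is a nonnegative combination of generators $h^j$ of the cone
$$\{h\in K_I:Wh=0,\ Mh\in K'_I\},$$
chosen as in Lemma 1(2). The points $z'$ and $z'+h^j$ both lie in $Z(v)$ and have the same image under $P$. By (5.1), $(q-v)^Th^j=0$, and hence $|q^Th^j|\le C\|v\|$.

Over all $I$ there are finitely many generators, and they do not depend on $v$. Under Assumption B, every $q^Th^j$ is an integer. So there is an admissible $C$ such that $\|v\|\le1/C$ forces $q^Th^j=0$ for all $j$.

The description $Z=E(z^*,0)$ now shows that $z^*+h\in Z$. Therefore $\operatorname{dist}(z,Z)\le\delta$, which proves (5.3).

Finally, put $e=e(x)$. The optimality conditions for the projection give $\lambda\ge0$ such that
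$$F(x)-e=A^T\lambda,\qquad A(x-e)\ge b,\qquad\lambda^T(A(x-e)-b)=0 .$$
Thus $(x,\lambda)\in Z(v)$ for $v=(e,Ae)$. After enlarging $C_3$, (5.4) follows from (5.3). $\square$

For $\varepsilon>0$, let $x_\varepsilon$ solve (1.1) with $F(x)$ replaced by $F(x)+\varepsilon x$. Let $\lambda_\varepsilon$ be a corresponding multiplier.

**THEOREM 6.** *There is an admissible $C_4$ such that the following hold for every $\varepsilon>0$.*

1. *If $X^*\ne\emptyset$, then $\|x_\varepsilon\|\le\|x^\dagger\|\le C_4$ and $\|x_\varepsilon-x^\dagger\|\le C_4\,\varepsilon^{1/d}$.*
2. *If $X^*=\emptyset$, then $\|x_\varepsilon\|\ge1/(C_4\varepsilon)$.*

*Proof.* The point $\bar z=(x_\varepsilon,\lambda_\varepsilon)$ belongs to $Z(v)$ for $v=(-\varepsilon x_\varepsilon,0)$. So (2) follows from the last assertion of Theorem 4.

Suppose that $X^*\ne\emptyset$. Inequality (2.4) gives $x_\varepsilon^T(x_\varepsilon-x^\dagger)\le0$, whence $\|x_\varepsilon\|\le\|x^\dagger\|\le C_2$. If $\varepsilon>1/(C_2C_3)$, the rate follows from $\|x_\varepsilon-x^\dagger\|\le2C_2$. We may therefore assume that $\varepsilon\le1/(C_2C_3)$, so that $\|v\|\le1/C_3$.

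By Lemma 4(1), every $(x,\lambda)\in E(\bar z,v)$ satisfies $x_\varepsilon^T(x-x_\varepsilon)\ge0$. Hence $x_\varepsilon$ is the least-norm point of the $x$-projection of $E(\bar z,v)$. By Lemma 4(2), $x^\dagger$ is the corresponding point for $E(z^*,0)$, for any $z^*\in Z$.

Take for $z^*$ the point of $Z$ nearest to $\bar z$. Lemma 1(3), Lemma 4(3) and (5.3) give
$$\|x_\varepsilon-x^\dagger\|\le C\big(\|\bar z-z^*\|+\varepsilon\|x_\varepsilon\|+\varepsilon\|x_\varepsilon\|^2\big)\le C\varepsilon^{1/d}.\qquad\square$$

We can now analyse the RCA.

**THEOREM 7.** *Let $X$ be a box. There is an admissible $C_5$ such that the following hold whenever $\varepsilon_k+\sqrt{\mu_k}\le1/C_5$.*

1. *If $X^*\ne\emptyset$, then*
$$\operatorname{dist}(x^k,X^*)\le C_5(\varepsilon_k+\sqrt{\mu_k})^{1/d},\qquad\|x^k-x^\dagger\|\le C_5\,\varepsilon_k^{1/d}+\sqrt{m\mu_k/\varepsilon_k}. \tag{5.5}$$
2. *If $X^*=\emptyset$, then $\|x^k\|\ge1/(C_5\varepsilon_k)$.*

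*In the solvable case, the whole sequence therefore converges to $x^\dagger$ if $\mu_k/\varepsilon_k\to0$. For $\mu_k=\varepsilon_k^3$ the error is $O(\varepsilon_k^{1/d})$.*

*Proof.* We drop the index $k$. Let $\lambda,s$ be as in (2.2), and put $s_\varepsilon=Ax_\varepsilon-b$. As in [12, Lemma 3], strong monotonicity of the regularized map gives

$$\varepsilon\|x-x_\varepsilon\|^2\le(\lambda-\lambda_\varepsilon)^T(s-s_\varepsilon)\le\lambda^Ts=m\mu. \tag{5.6}$$

With Theorem 6, this proves the second estimate in (5.5).

In each pair $(\lambda_i,s_i)$, replace a smallest entry by zero. That entry is at most $\sqrt\mu$. Calling the resulting vectors $\lambda'$ and $s'$, we have
$$(x,\lambda')\in Z(v),\qquad v=\big(-\varepsilon x+A^T(\lambda-\lambda'),\ s-s'\big),\qquad\|v\|\le\varepsilon\|x\|+C\sqrt\mu .$$

If $X^*\ne\emptyset$, then (5.6) gives $\varepsilon\|x\|\le C_4\varepsilon+\sqrt{m\mu\varepsilon}$. The first estimate in (5.5) now follows from (5.3). If $X^*=\emptyset$, then $\|v\|>1/C_2$ by Theorem 4, which gives (2). $\square$

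## 6. A Polynomial-Time Algorithm

By Theorem 6, a single regularized problem is enough, and its parameter has only polynomially many bits. We solve that problem by applying the ellipsoid method to a contraction, an approach due to Sikorski, Tsay and Woźniakowski [14].

**THEOREM 8** ([9, Theorem 3.2.1]). *Let a closed convex set $Y$, contained in a ball of given radius about the origin, be specified by a separation oracle. For rational $\delta>0$, the central-cut ellipsoid method finds in oracle-polynomial time either a point within distance $\delta$ of $Y$, or an ellipsoid of volume at most $\delta$ containing $Y$.*

We also use the fact that the projection onto a rational polyhedron can be computed exactly in polynomial time [13].

**THEOREM 9.** *Suppose that Assumptions A and B hold. There is a deterministic algorithm which, given $A$, $b$, $L$, an integer $\kappa\ge1$ and an oracle for the values of $F$ at rational points, decides whether $X^*\ne\emptyset$. If so, it returns a rational $\hat x\in X$ with*
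$$\|\hat x-x^\dagger\|\le2^{-\kappa}.$$
*The numbers of evaluations and of bit operations are polynomial in $L$ and $\kappa$.*

*Proof.* Fix an absolute integer $c$ such that $\Gamma=2^{L^c}$ is at least $C_4$ and at least the norm of some point of $X$. The latter is possible by Lemma 1(2). Put
$$\varepsilon=(2^{\kappa+2}\Gamma^2)^{-L},\qquad G(x)=F(x)+\varepsilon x,\qquad X'=X\cap[-3\Gamma,3\Gamma]^n,$$
and let $x'$ be the solution of VIP$(X',G)$.

If $X^*\ne\emptyset$, Theorem 6(1) gives $x'=x_\varepsilon$, $\|x'\|\le\Gamma$ and $\|x'-x^\dagger\|\le2^{-\kappa-2}$.

If $X^*=\emptyset$, then $\|x'\|\ge3\Gamma$. Otherwise the added constraints would be inactive and $x'=x_\varepsilon$, whereas $\|x_\varepsilon\|\ge4\Gamma$ by Theorem 6(2).

It therefore suffices to find $\hat x\in X'$ within distance $2^{-\kappa-1}$ of $x'$. The problem is solvable exactly when $\|\hat x\|\le2\Gamma$.

The number $\Lambda=1+L2^L(3\Gamma)^L$ is a Lipschitz constant of $G$ on $X'$. With $\Pi=\Pi_{X'}$, define
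$$T(x)=\Pi\big(\Pi x-\varepsilon\Lambda^{-2}G(\Pi x)\big),\qquad\eta=\frac{\varepsilon^2}{2\Lambda^2},\qquad r=2^{-\kappa-2}\eta .$$
The map $T$ fixes $x'$. Its Lipschitz constant is at most $(1-\varepsilon^2/\Lambda^2)^{1/2}\le1-\eta$. For any $x$, the vector $a=x-T(x)$ consequently satisfies

$$\|x-x'\|\le\|a\|/\eta,\qquad a^T(x-x')\ge\tfrac12\|a\|^2. \tag{6.1}$$

Apply Theorem 8 to the ball $Y$ of radius $r$ about $x'$, with outer radius $3n\Gamma+1$ and $\delta=(r/n)^n$. At each query $x$, compute $a$ using one evaluation of $F$ and two projections.

- If $\|a\|\le2r$, stop and return $\Pi x$. By (6.1), it has the required accuracy.
- If $\|a\|>2r$, then every $y\in Y$ satisfies $a^T(y-x)\le r\|a\|-\frac12\|a\|^2<0$. So $a$ separates $x$ from $Y$.

If the first case never occurs, the method runs with a valid separation oracle. Since $Y$ has volume greater than $\delta$, it returns a point within $r+\delta\le2r$ of $x'$. We project this point onto $X'$.

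All parameters have encoding length polynomial in $L$ and $\kappa$. The values of $F$ have length polynomial in $L$ and the length of the query. This proves the bound on the running time. $\square$

When $F$ is given by its monomials, with exponents in unary, the oracle takes polynomial time. Rational data are handled by clearing denominators. Applying the theorem to $(\nabla_xf,-\nabla_yf)$ gives the following.

**COROLLARY 2.** *Let $f(x,y)$ be a rational polynomial, given in this way, that is convex in $x$ and concave in $y$ on the whole space. Let $X$ and $Y$ be nonempty rational polyhedra. In time polynomial in the input length and $\kappa$, one can decide whether $f$ has a saddle point on $X\times Y$ and, if it has, approximate the saddle point of least norm within distance $2^{-\kappa}$. This includes minimizers of convex polynomials over polyhedra.*

## 7. Examples

We first show that the exponents in Theorems 5 and 6 cannot be improved.

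**EXAMPLE 1.** Let $d$ be odd, $X=\mathbb R$ and $F(x)=(x-1)^d$. Then $\operatorname{dist}(x,X^*)=|e(x)|^{1/d}$. Also $(1-x_\varepsilon)^d=\varepsilon x_\varepsilon$, so $|x_\varepsilon-x^\dagger|\sim\varepsilon^{1/d}$.

For $X=[0,\infty)$ and $F=0$, the RCA gives $x^k=\sqrt{\mu_k/\varepsilon_k}$. Thus both terms in the second estimate of (5.5) are needed.

The remaining examples show that monotonicity on the box alone is insufficient, even for quadratic maps.

**EXAMPLE 2** (Megiddo [18]). The map
$$F(x)=\big(2x_1x_2-2x_2+1,\ -(x_1-1)^2\big)^T$$
is monotone on $\mathbb R^2_+$. The feasible points of its complementarity problem are those with $x_1=1$ and $x_2\ge0$. All of them have $x^TF(x)=1$, so Corollary 1 fails.

**EXAMPLE 3.** Consider the classical repeated squaring construction
$$f(w,\lambda)=\sum_{i<j}\lambda_i(w_i^2-w_{i+1})+\lambda_jw_j^2,\qquad X=\mathbb R^j\times\mathbb R^j_+ ,$$
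where $j$ is fixed. The map $F=(\nabla_wf,-\nabla_\lambda f)$ is quadratic and monotone on $X$. The origin is a solution, and every solution has $w=0$.

At $w_i=t^{2^{i-1}}$ and $\lambda=0$, with $t>0$, the natural residual has norm $t^{2^j}$. The distance to $X^*$ is at least $t$. So no error bound holds with exponent greater than $2^{-j}$.

There is also an obstacle to any polynomial-time algorithm. The problem PosSLP [1] asks whether an integer computed from $1$ by a straight-line program with operations $+,-,\times$ is positive. It is not known to belong to NP. The next reduction uses the circuit encoding of Tarasov and Vyalyi [23]. See [7] for related hardness results on approximation in distance.

**PROPOSITION 1.** *For solvable problems (1.1) in which $X$ is a box and $F$ is quadratic and monotone on $X$, finding a point at distance less than $1$ from $X^*$ is PosSLP-hard.*

*Proof.* Let the program compute the integer $a$. Represent each intermediate value as a difference of two nonnegative numbers, using
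$$(\alpha-\beta)(\alpha'-\beta')=\tfrac12\big[(\alpha+\alpha')^2+(\beta+\beta')^2\big]-\tfrac12\big[(\alpha+\beta')^2+(\beta+\alpha')^2\big].$$
This gives a circuit of linear size with gates $\bar w_k=\varphi_k(\bar w_1,\dots,\bar w_{k-1})$. Each gate is $0$, $1$, a sum of two earlier values, or half the square of an earlier value. Two of the gates satisfy $\bar w_i-\bar w_j=2a-1\ne0$.

On the box $w\ge0$, $\lambda\ge0$, $-1\le y\le1$, let
$$f(w;\lambda,y)=(2+y)w_i+(2-y)w_j+\sum_k\lambda_k(\varphi_k(w)-w_k).$$
This function is convex in $w$ and affine in $(\lambda,y)$. Its saddle points are therefore the solutions of a problem (1.1) whose map is quadratic and monotone on the box.

By induction, every $w\ge0$ with $w_k\ge\varphi_k(w)$ for all $k$ satisfies $w\ge\bar w$. So, for every $y$, the point $\bar w$ minimizes $(2+y)w_i+(2-y)w_j$ under these constraints, and all minimizers have $w_i=\bar w_i$ and $w_j=\bar w_j$.

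Slater's condition holds, so there is a saddle point with $w=\bar w$ and $y=\operatorname{sign}(2a-1)$. At any saddle point, $w$ is one of the minimizers above and $y$ maximizes $y(2a-1)$. The $y$-coordinate of any point at distance less than $1$ from $X^*$ thus has the sign of $2a-1$. $\square$

## 8. Concluding Remarks

For polynomial maps that are monotone on $\mathbb R^n$, the perturbation proposed in [12] recovers the distance estimates that strong monotonicity provided. The exponent $1/d$ depends only on the degree. For integer data the constants are singly exponential, which is what makes Theorem 9 possible.

Global monotonicity is usually imposed in non-interior methods because Newton iterates may leave the box. Section 7 shows that for polynomial maps it also changes the existence theory and the error bounds, and, unless PosSLP is in P, the complexity. Our algorithms assume this property and do not test it.

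Two limitations remain. Theorem 7 concerns exact solutions of the smoothed systems and does not bound the number of Newton steps needed to compute them. The polynomial bound in Theorem 9 comes from the ellipsoid method, and we have not tried to reduce its degree.

## References

1. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J. and Miltersen, P.B. (2009), On the complexity of numerical analysis, *SIAM Journal on Computing* 38, 1987–2006.
2. Anagnostides, I., Farina, G., Sandholm, T. and Zhang, B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
3. Belousov, E.G. and Klatte, D. (2002), A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications* 22, 37–48.
4. Bruna, J., Nagel, A. and Wainger, S. (1988), Convex hypersurfaces and Fourier transforms, *Annals of Mathematics* 127, 333–365.
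5. Cottle, R.W., Pang, J.-S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press, Boston.
6. Daskalakis, C., Farina, G. and Zhang, B.H. (2026), Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863.
7. Etessami, K. and Yannakakis, M. (2010), On the complexity of Nash equilibria and other fixed points, *SIAM Journal on Computing* 39, 2531–2597.
8. Facchinei, F. and Pang, J.-S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York. See also the earlier survey [10].
9. Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
10. Harker, P.T. and Pang, J.-S. (1990), Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications, *Mathematical Programming* 48, 161–220.
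11. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, 263–265.
12. Jian, J.-B., Mo, X.-D. and Li, J.-L. (2004), Explicit and implicit continuation algorithms for strongly monotone variational inequalities with box constraints, *Journal of Global Optimization* 29.
13. Kozlov, M.K., Tarasov, S.P. and Khachiyan, L.G. (1979), Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady* 20, 1108–1111.
14. Sikorski, K., Tsay, C.W. and Woźniakowski, H. (1993), An ellipsoid algorithm for the computation of fixed points, *Journal of Complexity* 9, 181–200.
15. Li, G. (2013), Global error bounds for piecewise convex polynomials, *Mathematical Programming* 137, 37–64.
16. Li, G., Mordukhovich, B.S. and Pham, T.S. (2015), New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors, *Mathematical Programming* 153, 333–362.
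17. Mangasarian, O.L. and Shiau, T.-H. (1986), Error bounds for monotone linear complementarity problems, *Mathematical Programming* 36, 81–89.
18. Megiddo, N. (1977), A monotone complementarity problem with feasible solutions but no complementary solutions, *Mathematical Programming* 12, 131–132.
19. Qi, H.-D. (2000), A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions, *SIAM Journal on Optimization* 10, 315–330.
20. Robinson, S.M. (1981), Some continuity properties of polyhedral multifunctions, *Mathematical Programming Study* 14, 206–214.
21. Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.
22. Slot, L., Steurer, D. and Wiedmer, M. (2025), Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.
23. Tarasov, S.P. and Vyalyi, M.N. (2008), Semidefinite programming and arithmetic circuit evaluation, *Discrete Applied Mathematics* 156, 2070–2078.
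24. Yang, W.H. (2009), Error bounds for convex polynomials, *SIAM Journal on Optimization* 19, 1633–1647.
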